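\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\s}{\mathbf{s}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\diag}{diag}

\title{On the most consistent tie-break in large random round-robin tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking method is consistent if the order of two objects survives the addition of two tournaments that agree on it. The score is consistent, but it leaves ties. We ask how rarely a method that breaks them can be inconsistent. Take two independent round-robin tournaments of $n$ objects in which each match is, independently, drawn with a fixed probability $q<1$ and otherwise decided by a fair coin, and rank their sum from the aggregated results. We determine the asymptotically smallest probability of inconsistency for a given pair, over all neutral methods that break almost all score ties. Without draws it is $1/(12\pi n)$. The Sonneborn--Berger rule of chess is optimal exactly when $q=0$ or $(3-\sqrt2)/7\le q\le(3+\sqrt2)/7$, and a rule counting wins is optimal otherwise. Except at the two thresholds, the optimal way to order tied objects is asymptotically unique up to reversal. For generalized tournaments, under an independence and a symmetry assumption, we also bound the inconsistency of a neutral method from below by its dependence on irrelevant matches, with the best constant.

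\medskip
\noindent\textbf{\emph{JEL} classification number}: D71

\noindent\textbf{\emph{AMS} classification number}: 60C05, 91B14
\end{abstract}

\section{Introduction}

Paired comparisons often arrive in instalments, such as the two halves of a season. Consistency \citep{Young1974} demands that an object which is ahead of another in both halves remain ahead in their sum. It is a restrictive axiom. For round-robin tournaments it is the main ingredient of a characterization of the score \citep{NR1981}. For generalized tournaments, \citet{Csato2015} shows that a neutral, symmetric and consistent method must compare two objects without regard to the matches of the others, and \citet{Csato2019} proves that even a weak form of consistency conflicts with self-consistency.

Nevertheless, organizers use the matches of the others whenever they break a tie by the strength of the defeated opponents. The results above imply that such rules are sometimes inconsistent. They do not say how often, or which rule suffers least. This paper studies that optimization problem. The following methods play a role:
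\begin{itemize}
\item \textbf{Sonneborn--Berger}: the score, with ties broken by the points of the opponents, weighted by the results against them.
\item \textbf{Number of wins}: the score, with ties broken in favour of the object with more wins.
\item \textbf{Fair bets} \citep{Daniels1969,MP1970}, \textbf{dual fair bets} \citep{SV2005} and \textbf{Copeland fair bets} \citep{Csato2015}: the three methods that \citet{Csato2015} finds inconsistent even on round-robin problems.
\end{itemize}

Our main result, Theorem~\ref{T2}, concerns large round-robin tournaments of equally strong objects with independent results. If a neutral method breaks almost all score ties, then it must be inconsistent on a definite fraction of the pairs that are tied in both halves, and we find the smallest such fraction. It equals $1/12$, and is attained by Sonneborn--Berger, when there are no draws or the draw rate is between about $22.7\%$ and $63.1\%$. At all other draw rates the number of wins is optimal. The competing methods need not be monotonic or refine the score, and they may be tailored to the size of the tournament and to the draw rate. None of the three fair bets methods is optimal.

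We begin with a quantitative form of the theorem of \citet{Csato2015}, which allows missing and multiple comparisons. Suppose that the matches of two interchangeable objects are independent of the remaining matches. If replaying the latter changes the order of the two objects with probability $\delta$, then a neutral method is inconsistent with probability at least $\delta^2/4$.

Earlier analyses of additivity in tournaments, including \citet{GHL2014}, decide whether an axiom holds or fails. We are not aware of a previous result on the least probability of failure. In voting theory, \citet{FHP2022} study the consistency of particular rules under noise. Closest in spirit are the treatment of Condorcet's paradox by \citet{Kalai2002} and the Majority is Stablest theorem \citep{MOO2010}, from which we take the idea of a reduction to the Gaussian inequality of \citet{Borell1985}. That theorem does not settle our problem. Ties form an event of vanishing probability, and the correlation $1/\sqrt2$ between a single result and the aggregated one would only give the lower bound zero. It is neutrality and the transitivity of the ranking that reduce the usable correlation. To exploit them, we adapt the decomposition of graph statistics of \citet{Janson1994} and a counting argument of \citet{EM1965}.

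Section~\ref{S2} introduces the setting. Section~\ref{S3} deals with irrelevant matches, Section~\ref{S4} solves the round-robin case, and Section~\ref{S5} summarizes the findings.

\section{Preliminaries}\label{S2}

We use the model of \citet{Csato2015}, with a probability distribution added.

\subsection{Notations}

Let $N=\{X_1,\dots,X_n\}$ be the set of objects. A \emph{ranking problem} is given by a nonnegative \emph{tournament matrix} $T=(t_{ij})$ with zero diagonal, where $t_{ij}$ is the number of points of $X_i$ against $X_j$ and $m_{ij}=t_{ij}+t_{ji}$ is the number of their matches. The \emph{results matrix} is $A=T-T^\top=(a_{ij})$. The problem is \emph{round-robin} if $m_{ij}=m$ for all $i\ne j$. Problems are added by adding their tournament matrices. A \emph{scoring procedure} $f$ assigns a vector $f(T)\in\mathbb R^n$ to each problem, a higher value meaning a better rank. The all-ones vector is $\mathbf e$, and $\sgn 0=0$.

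\subsection{Ranking methods}

\begin{definition}
\emph{Score}: $\s=A\mathbf e$.
\end{definition}

\begin{definition}
\emph{Sonneborn--Berger}: objects are ranked by $\s$, and those with equal scores by $T^2\mathbf e$.
\end{definition}

In a round-robin problem $4T^2\mathbf e=m^2(n-1)^2\mathbf e+m(n-2)\s+A\s$, so ties are in effect broken by $A\s$.

The next method is needed only for round-robin problems with $m\le2$ and integer results. It has a parameter $q\in(0,1)$, the draw rate. Throughout, $p=1-q$.

\begin{definition}\label{Dwins}
\emph{Number of wins}: objects are ranked by $\s$, and those with equal scores by $\sum_{k\ne i}g_m(a_{ik})$. Here $g_m(a)=|a|$, except that $g_2(0)=2p^2/(p^2+2q^2)$.
\end{definition}

Among objects with equal scores, more decisive matches means more wins. The exception is needed because the tournament matrix does not distinguish two draws from a win and a loss. In the model of Section~\ref{S4}, $g_2(a)$ is the expected number of decisive matches given the aggregated result $a$.

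\begin{definition}
\emph{Fair bets}: for an irreducible $T$, the vector $\mathbf{fb}(T)$ is the solution of $T\mathbf y=\diag(T^\top\mathbf e)\mathbf y$, $\mathbf e^\top\mathbf y=1$. \emph{Dual fair bets} is $-\mathbf{fb}(T^\top)$, and \emph{Copeland fair bets} is $\mathbf{fb}(T)-\mathbf{fb}(T^\top)$. On reducible problems we let all three equal the score.
\end{definition}

\subsection{Measuring inconsistency}

\begin{definition}
\emph{Neutrality} ($NEU$): relabelling the objects relabels the ranking in the same way.
\end{definition}

Let $T$ be a random ranking problem with countably many possible values, and let $T'$ be an independent copy. For a procedure $f$, put
\[
F=F(T)=\sgn\bigl(f_1(T)-f_2(T)\bigr),\qquad F'=F(T'),\qquad G=F(T+T').
\]
For the pair $X_1,X_2$, \emph{consistency} ($CS$) requires $G=\sgn(F+F')$ unless $FF'=-1$.

\begin{definition}
A \emph{violation} is the event that $FF'\ne-1$ and $G\ne\sgn(F+F')$. Its probability is the \emph{inconsistency} $\inc(f)$.
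\end{definition}

Checking the cases shows that, whenever $F,F'\ne0$,
\begin{equation}\label{Eviol}
\ind\{\text{violation}\}\ge\tfrac14\bigl(1+FF'-G(F+F')\bigr),\quad\text{with equality if }G\ne0.
\end{equation}

\section{Inconsistency and irrelevant comparisons}\label{S3}

Write $T=(R,U)$, where $R$ lists the entries involving $X_1$ or $X_2$, and $U$ lists the others. \emph{Independence of irrelevant matches} ($IIM$) says that $F$ does not depend on $U$. With $T'=(R',U')$, we measure its failure by
\[
\dep(f)=\PP\bigl(F(R,U)\ne F(R,U')\bigr).
\]

\begin{theorem}\label{T1}
Suppose that $R$ and $U$ are independent, and that interchanging $X_1$ and $X_2$ preserves the law of $R$. Then every neutral procedure satisfies $\inc(f)\ge\dep(f)^2/4$.
\end{theorem}

\begin{proof}
Fix $U,U'$, and let $\alpha=\alpha(U,U')$ be the probability over $R$ that $F(R,U)>F(R,U')$. Interchanging $X_1$ and $X_2$ changes the sign of $F$, so the opposite inequality also has probability $\alpha$. Hence $\dep(f)=2\E\alpha$.

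With conditional probability $2\alpha^2$, we have
\begin{equation}\label{Ecross}
F(R,U)>F(R,U')\ \text{ and }\ F(R',U')>F(R',U),\quad\text{or both are reversed.}
\end{equation}
In the first case $F(R,U),F(R',U')\ge0\ge F(R,U'),F(R',U)$, and not all four vanish. Consistency then prescribes different values of $F$ for the two sides of
\[
(R,U)+(R',U')=(R,U')+(R',U).
\]
The second case is symmetric. So on \eqref{Ecross} at least one of the two decompositions is a violation. Each has the law of $(T,T')$, and therefore $2\inc(f)\ge2\E\alpha^2\ge2(\E\alpha)^2$.
\end{proof}

The constant $1/4$ cannot be improved.

\begin{example}
Let $(\chi_{k\ell})$ be a Hadamard matrix of order $K$. Take numbers $r_k,r'_k\in(0,1)$, $k\le K$, that together with $1$ are linearly independent over $\mathbb Q$. In a single round-robin of four objects, let $a_{13}=a_{14}=a_{23}=a_{24}=0$, and let $(a_{12},a_{34})=(\pm r_k,r'_\ell)$ be uniformly random. Put $F=\pm\chi_{k\ell}$. Then $\alpha=1/4$ whenever $U\ne U'$.

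Unless $a_{12}+a'_{12}=0$, the sum determines $\{R,R'\}$ and $\{U,U'\}$, so up to order it has only the two decompositions above. Choose $G$ to respect one of them on \eqref{Ecross} and both otherwise, and put $G=0$ if $a_{12}+a'_{12}=0$. This can be done so that interchanging $X_1$ and $X_2$ changes the sign of $G$. No other nontrivial relabelling maps one of these problems to another, so the ratings $(F,-F,0,0)$ and $(G,-G,0,0)$ extend to a neutral procedure. It has $\dep(f)=(1-1/K)/2$ and $\inc(f)\le1/16+1/(2K)$. Now let $K\to\infty$.
\end{example}

\begin{remark}
Unlike \citet[Theorem~1]{Csato2015}, Theorem~\ref{T1} does not use the axiom of symmetry. Lemma~4.1 in the arXiv version of \citet{Csato2019} presents $f_i=\max_{j\ne i}\sum_k m_{jk}$ as a neutral and consistent procedure violating $IIM$. However, it is not consistent: $X_1$ and $X_2$ are tied on each of the comparison paths $X_2X_1X_3X_4$ and $X_2X_1X_4X_3$, but not in their sum.
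\end{remark}

\section{The round-robin case}\label{S4}

By Theorem~\ref{T1}, looking at irrelevant matches has a price. This section finds the exact price of the usual reason for doing so, which is to break ties.

\subsection{The optimal tie-break}

Fix $q\in[0,1)$. Let $T$ be a single round-robin problem whose results $a_{ij}$, $i<j$, are independent, equal to $0$ with probability $q$ and to each of $\pm1$ with probability $p/2$. Primes refer to $T'$ and stars to $T+T'$, so $A^*=A+A'$. Limits are taken as $n\to\infty$, and constants may depend on $q$.

Put $D=s_1-s_2$ and $\tau_n=\PP(D=0)$. Both $D$ and $D^*$ lie in $b\mathbb Z$, where $b=2$ if $q=0$ and $b=1$ otherwise. For fixed $t\in b\mathbb Z$, the local limit theorem gives
\begin{equation}\label{Ellt}
\PP(D=t)\sim\tau_n\sim\frac{b}{\sqrt{4\pi pn}},\qquad \PP(D^*=t)\sim\frac{\tau_n}{\sqrt2}.
\end{equation}

\begin{definition}
\emph{Tie-breaking} ($TB$): $\PP(F=0\mid D=0)\to0$.
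\end{definition}

For $q>0$ define
\[
\lambda=\sqrt{\frac12-\frac{pq}{p^2+2q^2}}\in\Bigl(0,\frac1{\sqrt2}\Bigr).
\]
We have $\lambda\le1/2$ if and only if $7q^2-6q+1\le0$, that is, $q_-\le q\le q_+$ with $q_\pm=(3\pm\sqrt2)/7$. Let $\rho=1/2$ if $q=0$ and $\rho=\max\{1/2,\lambda\}$ otherwise. Finally, let
\[
c(q)=\frac14-\frac{\arcsin\rho}{\pi}.
\]

\begin{theorem}\label{T2}
In this model the following statements hold.
\begin{enumerate}
\item[(a)] Every procedure with $NEU$ and $TB$ satisfies $\liminf\inc(f)/\tau_n^2\ge c(q)$.
\item[(b)] Sonneborn--Berger has $NEU$ and $TB$, and $\inc/\tau_n^2\to1/12$. For $q>0$, the number of wins has $NEU$ and $TB$, and $\inc/\tau_n^2\to1/4-(\arcsin\lambda)/\pi$. Thus the former attains the bound exactly for $q\in\{0\}\cup[q_-,q_+]$, and the latter exactly for $q\in(0,q_-]\cup[q_+,1)$.
\item[(c)] Let $q\ne q_\pm$, and let $F^{\rm opt}$ be the comparison made by the optimal method in (b). Suppose that $f$ has $NEU$ and $TB$, and that $\inc(f)/\tau_n^2\to c(q)$. Then there are signs $\omega_n\in\{-1,1\}$ such that $\PP(F=\omega_nF^{\rm opt}\mid D=0)\to1$.
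\end{enumerate}
\end{theorem}

For $q=0$ the minimum is asymptotic to $1/(12\pi n)$, which amounts to about $n/(24\pi)$ inconsistent pairs on average.

The proof expands a neutral method into signed counts of small subgraphs, which become Gaussian even when conditioned on a tie. It then removes the direct match between the two objects, and solves the resulting Gaussian problem.

\subsection{Neutral statistics of a pair}

We write $\|\cdot\|$ for the $L^2$ norm of a random variable. A function of the results has \emph{degree} at most $d$ if it is a sum of functions of at most $d$ results each. Its orthogonal component of degree exactly $k$ is denoted by $g^{=k}$. Two standard facts are used \citep[Chapters~8 and~10]{OD2014}:
\begin{itemize}
\item If $\tilde A$ arises from $A$ by resampling each result independently with probability $1-\theta$, then $\E[g(A)g(\tilde A)]=\sum_k\theta^k\|g^{=k}\|^2$.
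\item If $P$ has degree at most $d$, then $\|P^2\|\le C_d\|P\|^2$, where $C_d$ depends only on $d$ and on the finitely supported law of one result.
\end{itemize}
Below, $t,t'\in b\mathbb Z$ are fixed and $n$ is large.

\begin{lemma}\label{L1}
If $|g|\le\ind\{D=t\}$, then $\sum_k(3/4)^k\|g^{=k}\|^2\le C/n$. If $P$ has degree at most $d$, then $\E[P^2\mid D=t]\le C'_d\|P\|^2$. The same holds for functions of $A^*$, with $D^*$ in place of $D$.
\end{lemma}

\begin{proof}
With $\theta=3/4$, the sum is at most $\PP(D(A)=D(\tilde A)=t)$. Except with exponentially small probability, at least $n/10$ of the results $a_{1k}$, $k\ge3$, are resampled. Given such a choice of results to resample, and given $A$, the probability of $D(\tilde A)=t$ is $O(n^{-1/2})$. With \eqref{Ellt}, this proves the first claim.

In particular, the part of $\ind\{D=t\}$ of degree at most $2d$ has norm $O_d(n^{-1/2})$. As $P^2$ has degree at most $2d$, we get $\E[P^2\ind\{D=t\}]\le O_d(n^{-1/2})\|P^2\|$. Now divide by $\PP(D=t)$. The proof for $A^*$ is identical.
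\end{proof}

An orthonormal basis of the functions of one result $a$ is formed by $1$ and
\[
\phi_1(a)=\frac a{\sqrt p},\qquad\phi_2(a)=\frac{a^2-p}{\sqrt{pq}}.
\]
If $q=0$, then $\phi_2$ and everything built from it is omitted. For $z=a+a'$,
\begin{equation}\label{Esvd}
\E[\phi_1(a)\mid z]=2^{-1/2}\psi_1(z),\qquad\E[\phi_2(a)\mid z]=\lambda\psi_2(z),
\end{equation}
where $\psi_1(z)=z/\sqrt{2p}$, the even function $\psi_2$ is the standardized $g_2$ of Definition~\ref{Dwins}, and $1,\psi_1,\psi_2$ are orthonormal. Indeed, $\E[a^2\mid z]=g_2(z)/2$. The variable $a^2+a'^2$ has variance $2pq$ and is determined by $z$ unless $z=0$. Its expected conditional variance is $4p^2q^2/(p^2+2q^2)$, so $g_2(z)$ has variance $4pq\lambda^2$.

A \emph{pattern} $H$ is a finite simple graph with two roots, labelled $1$ and $2$, in which no other vertex is isolated and each edge is either an arc or undirected. Let $|H|$ be its number of edges and $v(H)$ its number of non-root vertices. Consider
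\[
\sum_{\iota}\ \prod_{\text{arcs }k\to\ell}\phi_1(a_{\iota(k)\iota(\ell)})\prod_{\text{undirected }k\ell}\phi_2(a_{\iota(k)\iota(\ell)}),
\]
where $\iota$ runs over the injections of the vertices into $\{1,\dots,n\}$ that fix the roots. Reversing an arc only changes the sign of this sum. We therefore let isomorphisms fix the roots and preserve the two kinds of edges, but ignore directions, and we keep one pattern from each class.

If an automorphism reverses an odd number of arcs, then the sum vanishes and the pattern is discarded. Otherwise, for $n\ge v(H)+2$, the sum is nonzero. Its squared norm is asymptotic to $\aut(H)n^{v(H)}$, where $\aut(H)$ counts the automorphisms. Let $W_H$ be the sum scaled to norm one, and define $W_H^*$ in the same way from $\psi_1,\psi_2$ and $A^*$.

Permutations of $X_3,\dots,X_n$ permute the product basis up to sign. Hence the $W_H$ form an orthonormal basis of the functions of $A$ that are invariant under these permutations. The $W_H^*$ are orthonormal too, and both have degree exactly $|H|$. By \eqref{Esvd},
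\begin{equation}\label{Eeig}
\E[W_H\mid A^*]=\lambda_HW_H^*,
\end{equation}
where $\lambda_H$ has a factor $2^{-1/2}$ for each arc and a factor $\lambda$ for each undirected edge.

An \emph{atom} is a pattern without the edge $12$ whose non-root vertices span a nonempty connected graph. The following atoms at root $i\in\{1,2\}$ are important: the single outgoing arc $I_i$, the single undirected edge $E_i$, and the path $P_i$ of the form $i\to k\to\ell$. Write $\Delta_P=W_{P_1}-W_{P_2}$, and similarly for other letters. Note that a single arc between two non-root vertices has been discarded. Consequently,
\begin{equation}\label{Erho}
\lambda_B\le\rho\quad\text{for every atom }B\ne I_1,I_2.
\end{equation}

A pattern $H$ without the edge $12$ consists of some number $k_B$ of copies of each atom $B$, glued at the roots, and every finitely supported choice of $(k_B)$ occurs. We orient the copies as in $B$. Put $h_H(\xi)=\prod_Bh_{k_B}(\xi_B)$, where the $h_k$ are the orthonormal Hermite polynomials, and let $W=(W_B)_B$ be the family indexed by the atoms.

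\begin{lemma}\label{L2}
\emph{(i)} If $H$ does not contain the edge $12$, then $\|W_H-h_H(W)\|\to0$.

\emph{(ii)} Given $D=t$, the family $W$ converges in finite-dimensional distributions, and in all moments, to the following family $\xi$. We have $\xi_{I_1}=\xi_{I_2}=u/\sqrt2$, where $u$ and the remaining coordinates $x=(\xi_B)_{B\ne I_1,I_2}$ are independent standard normal variables.

Both statements also hold for $W^*$ and $D^*$.
\end{lemma}

\begin{proof}
(i) This is a rooted version of a familiar moment computation \citep{Janson1994}. Expand $\E[W_HW_{B_1}\cdots W_{B_r}]$ over the embeddings, regarding $H$ as a collection of copies of atoms. A term vanishes unless each edge, and hence each non-root vertex, is covered at least twice. In view of the normalization, only the terms covering each such vertex exactly twice survive in the limit. In these terms, two copies that share a non-root vertex share all their edges at that vertex, with the same kinds. By connectedness they coincide.

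The copies are thus matched in pairs, and no pair lies inside $H$. Since $\aut(H)=\prod_B\aut(B)^{k_B}k_B!$, the limit is $\prod_B(k_B!)^{-1/2}$ times the number of such matchings of isomorphic copies. By Wick's formula, this is $\E[h_H(\zeta)\zeta_{B_1}\cdots\zeta_{B_r}]$ for independent standard normal $\zeta_B$. Apply this to $H$ and to the empty pattern to get $\E[W_Hh_H(W)]\to1$ and $\E[h_H(W)^2]\to1$. As $\|W_H\|=1$, (i) follows.

(ii) The $h_H$ span the polynomials, and Gaussian laws are determined by their moments. By (i) and Lemma~\ref{L1}, it suffices to show $\E[W_H\mid D=t]\to\E h_H(\xi)$ for $H$ without the edge $12$. For one product $\chi$ in the sum defining $W_H$,
\[
\E[\chi\ind\{D=t\}]=\frac b{2\pi}\int_{-\pi/b}^{\pi/b}e^{-\mathrm i\vartheta t}\,\E[\chi e^{\mathrm i\vartheta D}]\,d\vartheta .
\]
The expectation in the integrand factorizes over the pairs of objects. An edge of $H$ avoiding the roots gives the factor $0$. An arc leaving root $1$ or $2$ gives $\pm\mathrm i\sqrt p\,\vartheta+O(|\vartheta|^3)$, respectively, and an undirected edge at a root gives $O(\vartheta^2)$. The product of the other factors has modulus at most $e^{-c_0n\vartheta^2}$ for some $c_0>0$, and it tends to $e^{-y^2/2}$ for $\vartheta=y/\sqrt{2pn}$.

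Suppose, then, that $H$ has $j$ arcs and $j'$ undirected edges, all at the roots. We obtain $\E[W_H\mid D=t]=O(n^{v(H)/2-j/2-j'})$, where $v(H)\le j+j'$. The limit is zero, as is $\E h_H(\xi)$, unless $H$ consists of $j_1$ copies of $I_1$ and $j_2$ copies of $I_2$. In that case dominated convergence gives the limit
\[
(-1)^{j_2}\,\E\bigl[(\mathrm iu/\sqrt2)^{j_1+j_2}\bigr]\big/\sqrt{j_1!\,j_2!}\,.
\]
This equals $\E h_H(\xi)$, by comparing coefficients in
\[
\E e^{\mathrm i(\alpha-\beta)u/\sqrt2}=e^{-(\alpha-\beta)^2/4}=\E e^{(\alpha+\beta)u/\sqrt2-\alpha^2/2-\beta^2/2}.
\]
For $A^*$, replace $p$ by $2p$.
\end{proof}

The result of the direct match is additive, so it would be a perfect tie-break if it were transitive. The next lemma shows that, in the limit, no ranking is even correlated with it. As in \citet{EM1965}, the reason is that there are far fewer rankings than outcomes.

\begin{lemma}\label{L3}
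Let $F$ come from a neutral procedure, or let $F$ be the constant $1$. If $H$ contains the edge $12$, then $\E[FW_H\mid D=t]\to0$.
\end{lemma}

\begin{proof}
Write $W_H=\pm\phi(a_{12})W_J$, where $\phi\in\{\phi_1,\phi_2\}$ and $J$ does not contain the edge $12$. Let $r=\lceil n^{3/4}\rceil$. For distinct $i,j\le r$, let $V_{ij}$ be obtained from $W_J$ by placing the roots at $i,j$ and keeping only the embeddings that send all other vertices outside $\{1,\dots,r\}$. The $V_{ij}$ do not depend on the results among $X_1,\dots,X_r$, and $\|W_J-V_{12}\|^2=O(r/n)$. By Lemma~\ref{L1}, we have $\E[V_{12}^2\mid D=t]=O(1)$, and it suffices to show that
\[
\mu=\E[F\phi(a_{12})V_{12}\mid D=t]\to0 .
\]

Put $c_{ij}(A)=\sgn(f_i-f_j)\ind\{s_i-s_j=t\}$ for distinct $i,j\le r$, omitting the first factor if $F=1$. This array is determined by the ranks and scores of $r$ objects, so it has at most $(2n^2)^r$ possible values. For each fixed value $(c_{ij})$ and each real $\gamma$, Hoeffding's lemma, applied to the results among $X_1,\dots,X_r$ given all the others, yields
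\[
\E\exp\Bigl(\gamma\sum_{i\ne j}c_{ij}\phi(a_{ij})V_{ij}-C\gamma^2\sum_{i\ne j}c_{ij}^2V_{ij}^2\Bigr)\le1 .
\]
With $c_{ij}(A)$ in place of $c_{ij}$, the expectation is therefore at most $(2n^2)^r$. By neutrality, all ordered pairs contribute equally to the mean of the exponent. Jensen's inequality gives
\[
r(r-1)\,\PP(D=t)\,(\gamma\mu-C'\gamma^2)\le r\log(2n^2).
\]
Taking $\gamma=\pm n^{-1/8}$, we get $\mu=O(n^{-1/8}\log n)$.
\end{proof}

\subsection{Connection to a Gaussian problem}

Let $F$ be as in Lemma~\ref{L3}, and let $G$ be any function of $A^*$ with values in $[-1,1]$. Every sequence of sizes $n$ has a subsequence along which the law of $(F,W)$ given $D=t$, and the law of $(G,W^*)$ given $D^*=t+t'$, both converge. In the two limits, take the conditional expectation of the first coordinate given the others. By Lemma~\ref{L2}, these are functions $\Phi(u,x)$ and $\Gamma(u,x)$ with values in $[-1,1]$. We call them the \emph{profiles} of $F$ and $G$.

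Couple $(u,x)$ with a copy $(u^*,x^*)$ so that the pairs $(u,u^*)$ and $(x_B,x_B^*)$ are independent and bivariate normal, with correlations $2^{-1/2}$ and $\lambda_B$, respectively.

\begin{lemma}\label{L4}
Along such a subsequence, $\E[FG\mid D=t,D'=t']\to\E[\Phi(u,x)\Gamma(u^*,x^*)]$.
\end{lemma}

\begin{proof}
Let $g=F\ind\{D=t\}$ and $g^*=G\ind\{D^*=t+t'\}$. The function $g$ is invariant under permutations of $X_3,\dots,X_n$, so \eqref{Eeig} gives
\[
\E[gg^*]=\sum_H\lambda_H\,\E[gW_H]\,\E[g^*W_H^*].
\]
We have $\lambda_H\le2^{-|H|/2}$. By Lemma~\ref{L1} and the inequalities of Cauchy--Schwarz and Bessel, the terms with $|H|>d$ contribute at most $(2\sqrt2/3)^dC/n$ in absolute value. Only finitely many patterns have $|H|\le d$. Hence we may take limits term by term after dividing by
\[
\PP(D=t,D'=t')\sim\sqrt2\,\PP(D=t)\,\PP(D^*=t+t').
\]
Patterns containing the edge $12$ drop out by Lemmas~\ref{L1} and~\ref{L3}. By Lemmas~\ref{L1} and~\ref{L2}, the limit is
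\[
\frac1{\sqrt2}\sum_{H\not\ni12}\lambda_H\,\E[\Phi\,h_H(\xi)]\,\E[\Gamma\,h_H(\xi)].
\]

Introduce the rotated variables $u=(\xi_{I_1}+\xi_{I_2})/\sqrt2$ and $y=(\xi_{I_1}-\xi_{I_2})/\sqrt2$. For each $j$, the polynomials $h_k(\xi_{I_1})h_{j-k}(\xi_{I_2})$, $0\le k\le j$, are related to the polynomials $h_k(y)h_{j-k}(u)$ by an orthogonal matrix, and they all carry the same weight $2^{-j/2}$. So the sum may be written with the latter. Since $y=0$ under the law of $\xi$, it splits into two factors. The first is
\[
\sum_k2^{-k/2}h_k(0)^2=\sum_\ell\binom{2\ell}{\ell}8^{-\ell}=\sqrt2 ,
\]
and the second is the Hermite expansion of $\E[\Phi(u,x)\Gamma(u^*,x^*)]$.
\end{proof}

Interchanging $X_1$ and $X_2$ maps each $W_B$, up to sign, to the statistic of the atom with the roots interchanged. It therefore fixes $u$, and acts on $x$ by a signed permutation $\sigma$ of order two that preserves the numbers $\lambda_B$.

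The next lemma is a variant of the inequality of \citet{Borell1985}, whose cases of equality were found by \citet{MN2015}. We include a proof because there are infinitely many coordinates with unequal correlations. Its first step is the Lipschitz estimate of \citet{BL1996}.

\begin{lemma}\label{L5}
Let $\Psi(x)$ take values in $[-1,1]$ and satisfy $\Psi(\sigma x)=-\Psi(x)$. Put $\bar\Psi(x^*)=\E[\Psi(x)\mid x^*]$. Then $\E|\bar\Psi|\le(2/\pi)\arcsin\rho$. If equality holds, then $\Psi(x)=\sgn\langle w,x\rangle$ and $\sgn\bar\Psi(x^*)=\sgn\langle w,x^*\rangle$ almost surely, for a unit vector $w$ that satisfies $\sigma w=-w$ and is supported on $\{B:\lambda_B=\rho\}$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the standard normal distribution function, and put $L=\mathcal N^{-1}((1+\bar\Psi)/2)$. Write $\kappa_B=\lambda_B/\sqrt{1-\lambda_B^2}$ and $\kappa=\rho/\sqrt{1-\rho^2}$. By \eqref{Erho}, $\kappa_B\le\kappa$.

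Suppose first that $\Psi$ depends on finitely many coordinates. The laws of $x$ given $x^*=y$ and given $x^*=y'$ are Gaussian with the same covariance, and their Mahalanobis distance is $(\sum_B\kappa_B^2(y_B-y_B')^2)^{1/2}$. The Neyman--Pearson lemma, applied to the test $(1+\Psi)/2$, shows that $|L(y)-L(y')|$ is at most this distance. Thus $L$ is $\kappa$-Lipschitz and $\sum_B\kappa_B^{-2}(\partial_BL)^2\le1$. Moreover, $L(\sigma y)=-L(y)$, so $L$ has median and mean zero.

The Gaussian isoperimetric inequality \citep{Borell1975} says that a $\kappa$-Lipschitz function with median zero satisfies
\begin{equation}\label{Etail}
\PP(|L|>r)\le\PP(\kappa|Z|>r)\quad\text{for all }r\ge0,
\end{equation}
where $Z$ is standard normal. In terms of the Hermite coefficients $\hat L(k)$, $k=(k_B)$, the gradient bound gives
\begin{equation}\label{Egrad}
\sum_k\hat L(k)^2\sum_Bk_B\kappa_B^{-2}\le1 .
\end{equation}
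For general $\Psi$, take its conditional expectations on increasing finite $\sigma$-invariant sets of coordinates. The corresponding functions $L$ converge almost surely by the martingale theorem, and in $L^2$ by \eqref{Etail}. So \eqref{Etail}, \eqref{Egrad} and $\E L=0$ hold in general.

Since $|\bar\Psi|=2\mathcal N(|L|)-1$, inequality \eqref{Etail} yields
\[
\E|\bar\Psi|\le\E\bigl[2\mathcal N(\kappa|Z|)-1\bigr]=\frac2\pi\arctan\kappa=\frac2\pi\arcsin\rho .
\]
In the case of equality $|L|$ has the law of $\kappa|Z|$, so $\sum_{k\ne0}\hat L(k)^2=\kappa^2$. Then \eqref{Egrad} forces $L=\kappa\langle w,x^*\rangle$ for a unit vector $w$ supported where $\lambda_B=\rho$, and $\sigma w=-w$. The function $\sgn\langle w,x\rangle$ has the same conditional expectation as $\Psi$. The map $\Psi\mapsto\bar\Psi$ multiplies Hermite coefficients by nonzero numbers, so the two functions coincide.
\end{proof}

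\begin{proof}[Proof of Theorem~\ref{T2}]
(a) Condition on $D=D'=0$, an event of probability $\tau_n^2$. Then $F$ and $F'$ are independent, and they have mean zero by $NEU$. By \eqref{Eviol} and $TB$,
\begin{equation}\label{Elower}
\frac{\inc(f)}{\tau_n^2}\ge\frac14-\frac12\,\E[FG\mid D=D'=0]-o(1).
\end{equation}
From any sequence of sizes, pass to a subsequence with profiles $\Phi$ and $\Gamma$ for $t=t'=0$. Neutrality gives $\Phi(u,\sigma x)=-\Phi(u,x)$, so Lemma~\ref{L5} applies to $\Psi_u=\Phi(u,\cdot)$ for almost every $u$. By Lemma~\ref{L4},
\begin{equation}\label{Echain}
\lim\E[FG\mid D=D'=0]=\E[\bar\Psi_u(x^*)\Gamma(u^*,x^*)]\le\E|\bar\Psi_u(x^*)|\le\frac2\pi\arcsin\rho .
\end{equation}
Together with \eqref{Elower}, this proves (a).

(b) Both methods are neutral and refine the score, so they have no violations outside the event $D=D'=0$. A direct computation gives
\begin{equation}\label{ESB}
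(A\s)_1-(A\s)_2=\sum_{k,\ell\ge3}(a_{1k}-a_{2k})a_{k\ell}+a_{12}(s_1+s_2)-\sum_{k\ge3}(a_{1k}^2-a_{2k}^2).
\end{equation}
This is $pn\Delta_P$ plus a term of degree at most two and norm $O(\sqrt n)$. The same holds for $A^*$ with $2pn\Delta_P^*$. By Lemmas~\ref{L1} and~\ref{L2}, Sonneborn--Berger satisfies $TB$ and $\PP(G=0\mid D^*=0)\to0$, and both profiles are $\sgn(x_{P_1}-x_{P_2})$. For the number of wins, ties are broken exactly by $\Delta_E$ and $\Delta_E^*$. The same conclusions hold, with both profiles equal to $\sgn(x_{E_1}-x_{E_2})$.

Lemma~\ref{L4}, applied to the functions $1$ and $\ind\{G=0\}$, shows that $\PP(G=0\mid D=D'=0)\to0$. So \eqref{Elower} is an asymptotic equality for both methods. The signs of two centred jointly normal variables with correlation $r$ have correlation $(2/\pi)\arcsin r$. It remains to apply Lemma~\ref{L4}, with $\lambda_{P_i}=1/2$ and $\lambda_{E_i}=\lambda$.

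(c) Suppose, for any $q$, that $\inc(f)/\tau_n^2\to c(q)$ along a subsequence with profiles. Then both inequalities in \eqref{Echain} are equalities. By the second, $\Psi_u=\sgn\langle w(u),\cdot\rangle$ for almost every $u$. By the first, $\Gamma(u^*,\cdot)=\sgn\langle w(u),\cdot\rangle$ for almost every $(u,u^*)$. This pair has a positive density, so $w(u)$ is almost surely a constant $w$.

An atom with $\lambda_B=\rho$ consists of one undirected edge or of two arcs. Apart from $E_i$ and $P_i$, the candidates are the undirected edge avoiding the roots, the two-arc path avoiding the roots, and the two-arc path joining the roots. Their coordinates are fixed by $\sigma$, so $w$ vanishes on them. Hence
\begin{equation}\label{Eopt}
\Phi=\sgn\bigl(\alpha(x_{P_1}-x_{P_2})+\beta(x_{E_1}-x_{E_2})\bigr)
\end{equation}
for constants $\alpha,\beta$, not both zero. Here $\beta=0$ if $q=0$ or $\lambda<1/2$, and $\alpha=0$ if $\lambda>1/2$.

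For $q\ne q_\pm$, it follows from the proof of (b) that $|\E[FF^{\rm opt}\mid D=0]|\to1$ along the subsequence. Under the assumption of (c), every sequence of sizes has such a subsequence. So the convergence holds for the whole sequence, and we may take $\omega_n$ to be the sign of this expectation.
\end{proof}

\begin{remark}
For $q>0$ it matters that the sum is ranked from its tournament matrix, as in \citet{Csato2015}. If the individual matches remained visible, the true number of wins would be additive, and the problem would be a different one.
\end{remark}

\subsection{Fair bets and its variants}

Fair bets turns out to break ties as Sonneborn--Berger does, but it also overturns small differences in score. In Copeland fair bets the Sonneborn--Berger term cancels, and ties are decided at the next order.

\begin{proposition}\label{P1}
In the model of this section, for every $q\in[0,1)$, the three fair bets methods satisfy $TB$. Fair bets and dual fair bets have $\liminf\inc/\tau_n^2>1/12$, and Copeland fair bets has $\liminf\inc/\tau_n^2>c(q)$.
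\end{proposition}

\begin{proof}
We treat one tournament ($m=1$) and the sum ($m=2$) together, omitting the stars. With probability $1-o(1/n)$ the problem is irreducible, and both $\max_i|s_i|$ and the operator norm of $A$ are at most $n^{0.55}$. This follows from a union bound over the cuts, Hoeffding's inequality and the usual net argument. The event remains typical after conditioning on $D=t$.

Put $K=(A+\diag\s)/(mn)$. For $\mathbf y=n\,\mathbf{fb}$, the defining equation reads $\mathbf y=\mathbf e+K\mathbf y$, and $K\mathbf e=2\s/(mn)$. Therefore fair bets, dual fair bets and Copeland fair bets rank by
\[
\sum_{k\ge0}K^k\s,\qquad\sum_{k\ge0}(-K)^k\s,\qquad\sum_{k\ge0}K^{2k}\s,
\]
respectively. The Euclidean norm of $K^k\s$ is at most $2^kn^{1.05-0.45k}$. So the powers from the third on contribute $o(1)$, and those from the fourth on contribute $o(n^{-1/2})$.

Let $Q_i$ be the directed path with three arcs from root $i$. Let $R_i$ be the atom with arcs $i\to k$, $k\to\ell$ and $k\to\ell'$, and put $\nu=mpn$. Separating the terms with coinciding indices, we find for $i=1,2$ that
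\begin{align*}
(mn)^2(K^2\s)_i&=(A^2\s)_i+\sum_ka_{ik}s_k^2+s_i(A\s)_i+s_i^3,\\
(A^2\s)_i&=\nu^{3/2}W_{Q_i}-2\nu s_i+O(n),\\
\sum_ka_{ik}s_k^2&=\sqrt2\,\nu^{3/2}W_{R_i}+\nu s_i+O(n).
\end{align*}
The errors have bounded degree and are measured in $L^2$, so by Lemma~\ref{L1} the estimates also hold given $D=t$. In particular, $(K^2\s)_i$ has norm $O(n^{-1/2})$.

Given $D=t$, equation \eqref{ESB} shows that fair bets compares $X_1$ and $X_2$ by the sign of $t+p\Delta_P+o(1)$, where the error tends to zero in probability. This gives $TB$. Let $Y,Y',Y^*$ be centred and jointly normal with variance $2p^2$, where $Y$ and $Y'$ are independent and each has correlation $1/2$ with $Y^*$. Apply Lemma~\ref{L4} to $FG$ and to $F'G$ in \eqref{Eviol}. The lower limit of the probability of a violation, given $D=t$ and $D'=t'$, is then at least
\[
\PP\bigl(\sgn(t+Y)=\sgn(t'+Y')\ne\sgn(t+t'+Y^*)\bigr).
\]
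This equals $1/12$ for $t=t'=0$. It is positive for $(t,t')=(b,0)$, because the triple is nondegenerate. Adding the two contributions and using \eqref{Ellt} proves the claim for fair bets. For dual fair bets only the sign of $\Delta_P$ changes.

Given $D=0$, Copeland fair bets compares the two objects by the sign of $\Delta_Q+\sqrt2\,\Delta_R+W_{I_1}\Delta_P+o(1)$. So it satisfies $TB$, and its profile depends on $x_{Q_1}$. The profile is not of the form \eqref{Eopt}, and hence no subsequence attains $c(q)$.
\end{proof}

\section{Conclusions}\label{S5}

\begin{table}[htbp]
\centering
\caption{Inconsistency in large random round-robin tournaments}\label{Tab1}
\medskip
\begin{tabular}{lccc}
\toprule
Method & $TB$ & $\liminf\inc/\tau_n^2$ & Optimal for\\
\midrule
Score & no & $0$ & --\\
Sonneborn--Berger & yes & $1/12$ & $q\in\{0\}\cup[q_-,q_+]$\\
Number of wins ($q>0$) & yes & $1/4-(\arcsin\lambda)/\pi$ & $q\in(0,q_-]\cup[q_+,1)$\\
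Fair bets, dual fair bets & yes & $>1/12$ & no $q$\\
Copeland fair bets & yes & $>c(q)$ & no $q$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{Tab1} collects the results of Section~\ref{S4}. Generalized row sum and least squares rank round-robin problems as the score does, so they belong to its first row. As an axiom, consistency rejects all the other rows alike. The frequency of its violation separates them, and it selects two rules already used in chess from among all neutral tie-breaking methods. It cannot choose the direction of a tie-break, since reversing the tie-break does not change the inconsistency.

Two extensions are left open. The first concerns the model: Theorem~\ref{T2} is asymptotic and assumes equally strong objects. In a small field few objects share a score, and the direct match may well be useful. The second concerns incomplete schedules. There Theorem~\ref{T1} gives a lower bound when the pairs are scheduled independently and alike, but we do not know the optimal tie-break.

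\begin{thebibliography}{99}

\bibitem[Bakry and Ledoux(1996)]{BL1996}
Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Inventiones Mathematicae}, 123:259--281.

\bibitem[Borell(1975)]{Borell1975}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae}, 30:207--216.

\bibitem[Borell(1985)]{Borell1985}
Borell, C. (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 70:1--13.

\bibitem[Csat\'o(2015)]{Csato2015}
Csat\'o, L. (2015). On the additivity of preference aggregation methods. arXiv:1512.00421.

\bibitem[Csat\'o(2019)]{Csato2019}
Csat\'o, L. (2019). Some impossibilities of ranking in generalized tournaments. \emph{International Game Theory Review}, 21(1). arXiv:1701.06539.

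\bibitem[Daniels(1969)]{Daniels1969}
Daniels, H.~E. (1969). Round-robin tournament scores. \emph{Biometrika}, 56:295--299.

\bibitem[Erd\H{o}s and Moon(1965)]{EM1965}
Erd\H{o}s, P. and Moon, J.~W. (1965). On sets of consistent arcs in a tournament. \emph{Canadian Mathematical Bulletin}, 8:269--271.

\bibitem[Flanigan et~al.(2022)]{FHP2022}
Flanigan, B., Halpern, D., and Psomas, A. (2022). Smoothed analysis of social choice, revisited. arXiv:2206.14684.

\bibitem[Gonz\'alez-D\'iaz et~al.(2014)]{GHL2014}
Gonz\'alez-D\'iaz, J., Hendrickx, R., and Lohmann, E. (2014). Paired comparisons analysis: an axiomatic approach to ranking methods. \emph{Social Choice and Welfare}, 42:139--169.

\bibitem[Janson(1994)]{Janson1994}
Janson, S. (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. \emph{Memoirs of the American Mathematical Society}, 111(534).

\bibitem[Kalai(2002)]{Kalai2002}
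Kalai, G. (2002). A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. \emph{Advances in Applied Mathematics}, 29:412--426.

\bibitem[Moon and Pullman(1970)]{MP1970}
Moon, J.~W. and Pullman, N.~J. (1970). On generalized tournament matrices. \emph{SIAM Review}, 12:384--399.

\bibitem[Mossel and Neeman(2015)]{MN2015}
Mossel, E. and Neeman, J. (2015). Robust optimality of Gaussian noise stability. \emph{Journal of the European Mathematical Society}, 17:433--482.

\bibitem[Mossel et~al.(2010)]{MOO2010}
Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics}, 171:295--341.

\bibitem[Nitzan and Rubinstein(1981)]{NR1981}
Nitzan, S. and Rubinstein, A. (1981). A further characterization of Borda ranking method. \emph{Public Choice}, 36:153--158.

\bibitem[O'Donnell(2014)]{OD2014}
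O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Slutzki and Volij(2005)]{SV2005}
Slutzki, G. and Volij, O. (2005). Ranking participants in generalized tournaments. \emph{International Journal of Game Theory}, 33:255--270.

\bibitem[Young(1974)]{Young1974}
Young, H.~P. (1974). An axiomatization of Borda's rule. \emph{Journal of Economic Theory}, 9:43--52.

\end{thebibliography}

\end{document}
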